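# SHARP MINIMAX ESTIMATION IN A LOCAL NO-SIGNAL SETTING: A THRESHOLD AT SMOOTHNESS NINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockwise shrinkage can attain Pinsker's constant over Sobolev classes and still have the parametric risk when there is no signal. This article asks whether the second property can be extended to the flat parts of a nonzero signal. Consider the white noise model on a circle, a periodic Sobolev ball of order $\alpha$, and any fixed $d>0$. Require an integrated risk $O(n^{-1})$, uniformly over the ball, on every arc of length at least $dn^{-1/(2\alpha+1)}$ where the signal vanishes. It is shown that a sharp minimax estimate with this property exists if and only if $\alpha>9$. The lower bound holds for all estimates, while the construction uses the order and radius of the ball. The attainable sequences of arc lengths are also characterized for every $\alpha$.

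*Key words and phrases:* Blockwise shrinkage, lower bound, Pinsker constant, recurrence, Stein effect, superefficiency.

## 1. Introduction

Blockwise shrinkage, which goes back to Efromovich and Pinsker (1984), can meet two very different benchmarks at once. It can be asymptotically minimax, with the exact constant, over Sobolev classes, and it can have a risk of order $n^{-1}$ when the signal is zero; see Cavalier and Tsybakov (2001). Efromovich (2004) turned the second benchmark into a tool. From lower bounds for the no-signal risk he derived necessary conditions on blocks and thresholds.

That article also points to a local form of the benchmark. Its Remark 2.2 extends the pointwise bounds to signals that are absent only near the point of interest, and its numerical study shows how poorly the flat tails of a bell-shaped curve are restored. This raises a question that is not tied to a particular shrinkage rule. Can an efficient estimate keep the parametric rate wherever the signal is absent?

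To state the question, consider the model
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion and the endpoints are identified. Let $\theta_k$ be the Fourier coefficients of $f$. For $\alpha,Q>0$ set
$$\mathcal S=\Big\{f\in L_2:\ \sum_{k\in\mathbb Z}|2\pi k|^{2\alpha}|\theta_k|^2\le Q\Big\},\qquad R_n(\hat f)=\sup_{f\in\mathcal S}E_f\|\hat f-f\|^2.\tag{1.2}$$
Pinsker (1980) proved that $\inf_{\hat f}R_n(\hat f)=(1+o(1))R_n^*$, where
$$R_n^*=[(2\alpha+1)Q]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)n}\Big]^{2\alpha/(2\alpha+1)}.$$
An estimate is called sharp minimax if $R_n(\hat f)/R_n^*\to1$. Define its normalized *local no-signal risk* by
$$K_n(\hat f,d)=\sup\Big\{nE_f\int_I\hat f^2:\ f\in\mathcal S,\ \ |I|\ge dn^{-1/(2\alpha+1)},\ \ f=0\text{ a.e. on }I\Big\}.\tag{1.3}$$
Here $I$ runs over arcs and is unknown to the statistician. Its length is measured in units of the optimal bandwidth. The classical no-signal setting is the case where $I$ is the whole circle.

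Let us briefly review related work. Bickel (1983) studied minimax estimation of a normal mean subject to doing well at a point. Brown and Low (1996), Brown *et al.* (1997) and Cai (2008) explored superefficiency in function estimation, and Cai *et al.* (2007) found conflicts between global and pointwise rates. The closest work is Cai and Low (2005). They measure the risk over a given shrinking neighborhood and show that the superefficiency available to a rate optimal estimate depends on its size. Their results concern rates and a prescribed location. In (1.3) all locations are considered simultaneously, and the competing requirement is the exact global constant.

The aim of this article is to determine when a sharp minimax estimate can have a bounded risk (1.3). Results are stated in Section 2 and discussed in Section 3. Section 4 describes the estimates. Proofs are collected in the Appendix.

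## 2. Lower bounds and their sharpness

Throughout, $\alpha$ and $Q$ are fixed, and estimates may depend on them. We begin with the main lower bound.

**THEOREM 2.1.** *Let $0<\alpha\le9$. For any $K,d>0$ there is $\eta>0$ such that, for all large $n$ and every estimate $\hat f$,*
$$K_n(\hat f,d)\le K\quad\text{implies}\quad R_n(\hat f)\ge(1+\eta)R_n^*.\tag{2.1}$$

For smoother classes the same conclusion holds if sufficiently short arcs are included.

**THEOREM 2.2.** *Let $\alpha>9$. For any $K>0$ there are $d,\eta>0$ such that (2.1) holds for all large $n$ and every estimate.*

The next two assertions show that these bounds cannot be extended.

**THEOREM 2.3.** *Let $\alpha>9$. For any $d>0$ there is a sharp minimax estimate with $K_n(\hat f,d)=O(1)$.*

**THEOREM 2.4.** *Let $\alpha>0$ and $d_0>0$. There are $C,c>0$ such that, for all large $n$ and any $K\ge0$ and $d\ge d_0$, some estimate satisfies*
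$$K_n(\hat f,d)\le K+Ce^{-cd},\qquad R_n(\hat f)\le\big(1+Ce^{-c(K+d)}+o(1)\big)R_n^*.$$
*The term $o(1)$ does not depend on $K$ or $d$.*

Together the theorems give a necessary and sufficient condition.

**COROLLARY 2.1.** *Let $0<d_n\le n^{1/(2\alpha+1)}$. A sharp minimax estimate with $K_n(\hat f,d_n)=O(1)$ exists if and only if*
$$d_n\to\infty\quad\text{when }0<\alpha\le9,\qquad\qquad \liminf_n d_n>0\quad\text{when }\alpha>9.$$

## 3. Discussion of results

### 3.1 *Blockwise estimates*

Let $\alpha\le9$. By Theorem 2.1, every blockwise estimate that is sharp minimax over (1.2) has $K_n(\hat f,d)\to\infty$ for each fixed $d$. No choice of blocks, thresholds or basis can prevent this. On the other hand, Theorem 2.4 shows that a suitable sharp minimax estimate can make the divergence arbitrarily slow. It also shows that a bounded local no-signal risk can be had for an arbitrarily small fixed loss in the constant.

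### 3.2 *Rescaled model*

From now on it is convenient to take the bandwidth as the unit of length. Set
$$p=\frac{\alpha}{\pi(\alpha+1)},\qquad q=\frac p{2\alpha+1},\qquad N=(nQ/q)^{1/(2\alpha+1)},$$
and replace $f(x)$ by $(n/N)^{1/2}f(x/N)$. We then observe $X=f+\xi$ on a circle of length $N$, where $\xi=dW$ is standard white noise. Squared norms are multiplied by $n$, and $nR_n^*=pN$. The shortest arcs in (1.3) now have length $d(Q/q)^{1/(2\alpha+1)}$. Write $\|\cdot\|_I$ for the norm in $L_2(I)$.

The frequencies are $\omega\in2\pi\mathbb Z/N$. Let $|f|_\alpha$ be the norm of the function obtained from $f$ by the Fourier multiplier $|\omega|^\alpha$. Then $\mathcal S=\{f:|f|_\alpha^2\le qN\}$. Denote by $A$ and $B$ the operators with multipliers
$$a(\omega)=(1-|\omega|^\alpha)_+,\qquad b(\omega)=1-a(\omega),$$
and by $\mathcal T$ the space of real trigonometric polynomials with frequencies $|\omega|<1$. Comparing sums with integrals gives
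$$\operatorname{tr}AB=qN+O(1),\qquad\operatorname{tr}A^2=(p-q)N+O(1).\tag{3.1}$$
Pinsker's estimate is $AX$, and for $f\in\mathcal S$
$$E_f\|AX-f\|^2=\operatorname{tr}A^2+\|Bf\|^2\le pN+O(1).\tag{3.2}$$

### 3.3 *Where the number nine comes from*

The following explanation is heuristic. Pinsker's least favorable prior has variance $a/b\approx|\omega|^{-\alpha}$ at low frequencies. Capping this variance at $\ell^\alpha$ lowers the Bayes risk by about $\ell^{-\alpha-1}$ per unit length. Put $H=(\alpha-1)/2$. Under the capped prior, a derivative of order $k<H$ has size $\ell^{H-k}$. Hence the signal is nearly zero on a given unit arc with probability about $\ell^{-\Sigma}$, where
$$\Sigma=\Sigma(\alpha)=\sum_{k\ge0}(H-k)_+.\tag{3.3}$$
On each such arc, an estimate with bounded local no-signal risk must depart from the Bayes rule. So $\Sigma$ is to be compared with $\alpha+1$. They are equal at $\alpha=9$, where $4+3+2+1=10$.

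The rigorous argument treats this comparison as a question of recurrence. The link between recurrence and the possibility of improving an estimate is due to Brown (1971), and the use of superharmonic functions to obtain improvements is due to Stein (1981). Similar counts of space-time dimensions occur in hitting problems for the stochastic heat equation; see Mueller and Tribe (2002).

## 4. Construction of the estimates

The construction has two parts. The first one erases a pilot estimate on arcs where the data do not support it.

Let the pilot be $\tilde f=AX+g$, where $g=g(X)\in\mathcal T$. Put $\bar p=N^{-1}\operatorname{tr}A$ and
$$S(I)=\sup_{I'\subset I}\Big|\int_{I'}\tilde f\,dX-\bar p|I'|\Big|.$$
The supremum is over subarcs, and the integral is defined pathwise because $\tilde f$ is a trigonometric polynomial. Call an open arc $I$ *silent* if
$$|I|>m,\qquad\|\tilde f\|_I^2>K,\qquad S(I)<\|\tilde f\|_I^2/16.$$
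Let $Z$ be the union of all silent arcs; by continuity, arcs with rational endpoints suffice. Define $\hat f=0$ on $Z$ and $\hat f=\tilde f$ elsewhere.

**PROPOSITION 4.1.** *For any $\alpha,\delta>0$ there are $\kappa_0,c_1,C_1>0$ with the following property. Suppose that $N$ is large, $m\ge2\delta$, $K\ge0$, and that always $\|g\|_\infty+\|g'\|_\infty\le\kappa_0$. Then for every $f\in L_2$,*
$$E_f\|\hat f\|_I^2\le K+C_1e^{-c_1|I|}\quad\text{whenever }|I|>m\text{ and }f=0\text{ on }I,\tag{4.1}$$
$$E_f\|\hat f-f\|^2\le E_f\|\tilde f-f\|^2+C_1e^{-c_1(K+m)}\Phi(f),\tag{4.2}$$
*where*
$$\Phi(f)=\int_0^N\exp\{-c_1\|Af\|^2_{[x,x+\delta]}\}\,dx.$$

Thus the cost of erasing is concentrated where the smoothed signal is small. The second part of the construction is a pilot that gains at those same places.

Let $\alpha>9$ and $\beta=(\alpha-9)/(2\alpha)$. Choose a smooth function $\phi$ supported in $[-\delta,0]$ with $\int\phi\ne0$ and $\sum_{k=0}^4\|\phi^{(k)}\|^2\le2c_1$. Define linear maps $J_{t,x}:\mathcal T\to\mathbb R^5$ and $5\times5$ matrices $\Lambda_t$ by
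$$J_{t,x}y=\big((\phi^{(k)}*Ae^{-tB}y)(x)\big)_{k=0}^4,\qquad\Lambda_t=\mathrm{Id}+2\int_0^tJ_{s,x}J_{s,x}^*\,ds.$$
The matrices do not depend on $x$. For $y\in\mathcal T$ set
$$G_{t,x}(y)=(\det\Lambda_t)^{-1/2}\exp\{-|\Lambda_t^{-1/2}J_{t,x}y|^2/2\},$$
$$u(y)=\kappa\int_0^{\ln N}(1+t)^\beta\int_0^NG_{t,x}(y)\,dx\,dt.\tag{4.3}$$
Let $g$ be the gradient $\nabla u$ evaluated at the projection of $X$ on $\mathcal T$.

**PROPOSITION 4.2.** *Let $\alpha>9$. If $\kappa>0$ is a sufficiently small constant, then $\|g\|_\infty+\|g'\|_\infty\le\kappa_0$ for large $N$. Moreover, there is $c_2>0$ such that, uniformly over $f\in L_2$,*
$$E_f\|AX+g-f\|^2\le E_f\|AX-f\|^2-c_2\Phi(f)+o(N).\tag{4.4}$$

## 5. Conclusion

When the signal vanishes everywhere, the parametric rate is compatible with Pinsker's constant for every smoothness. When that rate is required on all flat arcs longer than a fixed multiple of the bandwidth, the two are compatible exactly for $\alpha>9$. These results are asymptotic and concern integrated risks for the model (1.1) and the class (1.2). The estimates are not adaptive, and the best value of $\eta$ in (2.1) is not determined.

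## Appendix: Proofs

Below $N$ is large, and $C,c$ denote positive constants that do not depend on $N$ or $f$.

In Lemmas A.1–A.4 and in the proofs of Theorems 2.1–2.2 we redefine $b(0)=(2\pi/N)^\alpha$ and $a(0)=1-b(0)$. Relations (3.1) remain true, and $|f|_\alpha\le\|Bf\|$ on $\mathcal T$. For an arbitrary estimate write $g=\hat f-AX$.

The first lemma uses the integration by parts behind the van Trees inequality; see Gill and Levit (1995). The second is a two-point argument of the type used by Brown and Low (1996).

**LEMMA A.1.** *Let $f$ have a compactly supported Lipschitz density $w$ on $\mathcal T$, and put $\zeta=A\nabla\ln w(f)+Bf$. Then*
$$E\|\hat f-f\|^2\ge\operatorname{tr}A^2+E\|Bf\|^2+\tfrac12E\|g\|^2-2E\|\zeta\|^2.\tag{A.1}$$

PROOF. We may assume that all terms are finite. Let $\xi_{\mathcal T}$ be the projection of $\xi$ on $\mathcal T$. The gradient in $f$ of the joint density integrates to zero over $f$, so $E\{\nabla\ln w(f)+\xi_{\mathcal T}\mid X\}=0$. Since $AX-f=A\xi-Bf$, we get $E\langle g,AX-f\rangle=-E\langle g,\zeta\rangle$. Expand the loss and use $2\langle g,\zeta\rangle\le\|g\|^2/2+2\|\zeta\|^2$. ∎

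**LEMMA A.2.** *Suppose that $E_{f^\circ}\|\hat f\|_I^2\le K$ and $P_{f^\circ}(\|AX\|_I\ge2\sqrt K+1)\ge3/4$. Then $E_f\|g\|_I^2\ge\frac14\exp\{-\|f-f^\circ\|^2\}$ for every $f$.*

PROOF. By Markov's inequality, the event $\|g\|_I\ge1$ has $P_{f^\circ}$-probability at least $1/2$. Apply the Cauchy–Schwarz inequality together with $E_f(dP_{f^\circ}/dP_f)^2=\exp\|f-f^\circ\|^2$. ∎

For a nonnegative quadratic form $U$ of a centered Gaussian vector, let $E^U$ denote expectation under the law reweighted by $e^{-U}$.

**LEMMA A.3.** *The reweighted law is centered Gaussian, and its covariance decreases as $U$ increases. For nonnegative quadratic forms $U,U',U''$,*
$$E^{U+U'}e^{-U''}\ge E^Ue^{-U''},\qquad E^Ue^{-U'-U''}\ge E^Ue^{-U'}\,E^Ue^{-U''}.\tag{A.2}$$
*If a linear form $l$ satisfies $l^2\le CU$, then $E^Ul^2\le C/2$.*

PROOF. Write the vector as a linear image of a standard one, and identify forms with matrices. The reweighted covariance is $(\mathrm{Id}+2U)^{-1}$. Under a covariance $M$, the mean of $e^{-U''}$ is $\det(\mathrm{Id}+2U''^{1/2}MU''^{1/2})^{-1/2}$, which decreases in $M$. This gives the first inequality, and the second is equivalent to it. Finally, $E^Ul^2\le E^{l^2/C}l^2\le C/2$. ∎

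The next lemma is the only place where the condition $\alpha\le9$ is essential. For fixed $m,C_0>0$ put
$$U_x(f)=C_0\sum_{k=0}^9\|f^{(k)}\|^2_{[x-m,x+m]},\qquad V(f)=\int_0^Ne^{-U_x(f)}dx.$$

**LEMMA A.4.** *Let $0<\alpha\le9$ and $\kappa>0$. There is $c_3>0$ such that, for large $N$, some density $w$ as in Lemma A.1 satisfies*
$$\kappa EV(f)-\tfrac14E\|\zeta\|^2\ge c_3N,\tag{A.3}$$
*and $\|Bf\|$ varies by at most 2 on its support.*

PROOF. Let $\gamma$ be the law $N(0,AB^{-1})$ on $\mathcal T$. Let $f_t$ be the stationary Ornstein–Uhlenbeck process with covariance $AB^{-1}e^{-|t-s|B}$. It is reversible with respect to $\gamma$ and has Dirichlet form $\mathcal E(\psi)=\int\langle A\nabla\psi,\nabla\psi\rangle d\gamma$. The field $f_t(x)$ is stationary in both variables. Write
$$U(t,x)=U_x(f_t),\qquad\rho(t,x)=E^{U(0,0)}e^{-U(t,x)}.$$

*Step 1: one return to a flat configuration.* We show that, for $3\le\ell\le N$,
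$$\rho(t,x)\ge c\,\ell^{-\alpha-1}(\ln\ell)^{-1/2}\quad\text{if }|t|\le\ell^\alpha,\ \ |x|\le\ell(\ln\ell)^{-1/2}.\tag{A.4}$$
Recall that $H=(\alpha-1)/2$, and let $r=\lfloor H\rfloor\in\{-1,\dots,4\}$. For $0\le k\le r$ put $s_k=\ell^{2(H-k)}$ if $k<H$, and $s_k=\ln\ell$ if $k=H$. The sums below run over $|\omega|<1$ and are evaluated by splitting them into dyadic bands.

For $0\le k\le r$ the time increment satisfies
$$E\big(f_t^{(k)}(x)-f_0^{(k)}(x)\big)^2\le\frac2N\sum_\omega\omega^{2k}\min(\ell^\alpha,|\omega|^{-\alpha})\le Cs_k.$$
For the space increment, note that $e^{iy}$ differs from its Taylor polynomial of degree $j$ by at most $2|y|^j\min(1,|y|)$. Since $-3<2r-\alpha\le-1$,
$$\begin{aligned}
E\Big(f_0^{(k)}(x)-\sum_{j=0}^{r-k}f_0^{(k+j)}(0)\frac{x^j}{j!}\Big)^2
&\le\frac{4|x|^{2(r-k)}}N\sum_{\omega\ne0}|\omega|^{2r-\alpha}\min(1,\ell|\omega|)^2\\
&\le C|x|^{2(r-k)}s_r\le Cs_k.
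\end{aligned}$$
When $k<r=H$, the last inequality uses the logarithm in the restriction on $x$.

By Lemma A.3, both bounds persist under $E^{U(0,0)}$. Under that law the Taylor coefficients also have bounded variances, because $f_0^{(j)}(0)^2\le CU(0,0)$ for $j\le4$. Hence
$$E^{U(0,0)}f_t^{(k)}(x)^2\le Cs_k,\qquad0\le k\le r.$$
Further, Taylor's formula gives
$$U(t,x)\le C\sum_{k=0}^rf_t^{(k)}(x)^2+C\sum_{k=r+1}^9\|f_t^{(k)}\|^2_{[x-m,x+m]}.$$
The second sum has a bounded mean, since $2k-\alpha>-1$ for $k>r$. Use (A.2) to separate the terms, and apply Jensen's inequality to the second sum. With $\Sigma$ defined in (3.3), this yields
$$\rho(t,x)\ge c\prod_{k=0}^rs_k^{-1/2}\ge c\,\ell^{-\Sigma}(\ln\ell)^{-1/2}.$$
The function $\Sigma(\alpha)$ is convex, with $\Sigma(0)=0$ and $\Sigma(9)=10$. Thus $\Sigma\le10\alpha/9\le\alpha+1$, and (A.4) follows. The same argument without reweighting, using the variance bound $CN^\alpha$, gives $Ee^{-U(0,0)}\ge N^{-C}$.

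*Step 2: many returns.* Taking $\ell=t^{1/\alpha}$ in (A.4) gives
$$\int_{|x|\le t^{1/\alpha}}\rho(t,x)\,dx\ge\frac c{t\ln t},\qquad3^\alpha\le t\le N^\alpha.$$
The right side is not integrable at infinity. So there is a constant $T$ such that the rectangle $\Omega=(0,T]\times[-T^{1/\alpha},T^{1/\alpha}]$ satisfies $\kappa\int_\Omega\rho\ge2$ for all large $N$.

For an integer $\nu$ set $D=2\nu T^{1/\alpha}+2$, $M=\lfloor N/D\rfloor$ and $T_1=\nu T+1$. For $0\le j<M$, let $\mathcal C_j$ be the set of chains $(z_0,\dots,z_\nu)$ of space-time points with $z_0\in[0,1]\times[jD,jD+1]$ and all increments in $\Omega$. Each chain is ordered in time, and chains with different $j$ lie in disjoint spatial strips. Keep only the term of degree $\nu+1$ in the exponential series for each strip. We obtain
$$\exp\Big\{\kappa\int_0^{T_1}V(f_t)dt\Big\}\ge\prod_{j=0}^{M-1}\kappa^{\nu+1}\int_{\mathcal C_j}\prod_{i=0}^\nu e^{-U(z_i)}\,dz_0\cdots dz_\nu.$$

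To bound the expectation, list the points chain by chain. The *parent* of a noninitial point is its predecessor. The parent of the initial point of chain $j\ge1$ is the initial point of chain $j-1$. Reweight successively by the listed points, and use (A.2) to discard all earlier points except the parent. The expectation of the product of exponentials is then at least
$$Ee^{-U(0,0)}\prod_z\rho(z-\text{parent of }z).$$
For initial points, (A.4) with $\ell=(D+1)^2$ bounds the factor below by $cD^{-C}$, with constants independent of $\nu$. Integrating over the increments and the initial points gives
$$E\exp\Big\{\kappa\int_0^{T_1}V(f_t)dt\Big\}\ge N^{-C}(c\kappa D^{-C}2^\nu)^M.$$
Fix $\nu$ so large that $c\kappa D^{-C}2^\nu\ge2$. The right side is then at least $e^{c'N}$ for some $c'>0$.

*Step 3: the prior.* By the Feynman–Kac formula and the spectral theorem, the last expectation is at most
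$$\exp\Big\{T_1\sup_\psi\Big[\kappa\int V\psi^2d\gamma-\mathcal E(\psi)\Big]\Big\},$$
where $\psi$ runs over smooth compactly supported functions with $\int\psi^2d\gamma=1$. Hence some $\psi$ makes the expression in square brackets at least $cN$.

Let $h(s)=\cos(\pi s/2)$ for $|s|\le1$ and $h(s)=0$ otherwise. Put $\psi_j(f)=h(\|Bf\|-j)\psi(f)$ for $j\in\mathbb Z$. Then $\sum_j\psi_j^2=\psi^2$. Since $\|Bf\|$ is 1-Lipschitz, also $\sum_j\mathcal E(\psi_j)\le\mathcal E(\psi)+\pi^2/4$. So one of the $\psi_j$, after normalization, makes the expression at least $cN-\pi^2/4$. Let $w$ be the density of $\psi_j^2\gamma$. Then $\zeta=2A\nabla\psi_j/\psi_j$, so $E\|\zeta\|^2\le4\mathcal E(\psi_j)$. This proves (A.3). ∎

PROOF OF THEOREM 2.1. The variable $\|A\xi\|_I^2$ has mean $|I|N^{-1}\operatorname{tr}A^2$ and variance at most twice its mean. Choose a constant $m$ so large that arcs of length $m$ are admitted in (1.3) and satisfy $P(\|A\xi\|_I\ge2\sqrt K+1)\ge3/4$. By Anderson's inequality, the same bound holds for $\|AX\|_I$ under every signal.

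Let $\chi$ be smooth, equal to 1 on $[-m/2,m/2]$ and supported in $[-m,m]$. Put $\chi_x=\chi(\cdot-x)$. Since $|\omega|^{2\alpha}\le1+\omega^{18}$, we can choose $C_0$ so that
$$\|\chi_xf\|^2+|\chi_xf|_\alpha^2\le U_x(f)/4,\qquad f\in\mathcal T.\tag{A.5}$$

Apply Lemma A.4 with $\kappa=\min\{q/64,\,1/(3200m)\}$, and let $F$ have the resulting density. Write $\bar V=EV(F)$, $\tau^2=E\|\zeta\|^2$ and $\varrho^2=E\|BF\|^2$. Then
$$\bar V\ge cN,\qquad\tau^2\le4\kappa\bar V\le qN/16,\qquad\|BF\|\le\varrho+2.$$
Integration by parts gives $E\langle\zeta,BF\rangle=\varrho^2-\operatorname{tr}AB$. By the Cauchy–Schwarz inequality, $|\varrho-(\operatorname{tr}AB)^{1/2}|\le\tau$.

As a prior take the law of $f=\lambda F$, where
$$\lambda=(\sqrt{qN}-N^{1/4})/(\varrho+2).$$
For large $N$ we have $1/2\le\lambda\le2$ and $|\lambda-1|\varrho\le\tau+2N^{1/4}$. Also
$$\|Bf\|\le\sqrt{qN}-N^{1/4},\qquad E\|Bf\|^2=qN-o(N).\tag{A.6}$$
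In particular the prior is supported in $\mathcal S$. For this prior the vector in Lemma A.1 is $\zeta_\lambda=\zeta/\lambda+(\lambda-\lambda^{-1})BF$, so
$$E\|\zeta_\lambda\|^2\le(5\tau+6N^{1/4})^2\le100\kappa\bar V+o(N).\tag{A.7}$$

If $U_x(F)\le\sqrt N$, then (A.5) and (A.6) show that $f^\circ=(1-\chi_x)f$ belongs to $\mathcal S$. This function vanishes on $I_x=[x-m/2,x+m/2]$. Lemma A.2 therefore gives $E_f\|g\|^2_{I_x}\ge e^{-U_x(F)}/4$. Integrating over $x$ and over the prior yields
$$mE\|g\|^2\ge\bar V/4-Ne^{-\sqrt N}.\tag{A.8}$$
Substitute (A.6)–(A.8) into (A.1). We get
$$nR_n(\hat f)\ge pN+\Big(\frac1{8m}-200\kappa\Big)\bar V-o(N)\ge(p+c)N.$$
Neither $c$ nor the remainder depends on the estimate. Theorem 2.1 is proved.

PROOF OF THEOREM 2.2. Put $M=10(2\sqrt K+4)$. For a small constant $\mu>0$, first let $f$ have the law $N(0,A(B+\mu)^{-1})$ on $\mathcal T$. Set $v=Ef(x)^2$ and $s=M^2/v$. Then $v\le1/\mu$, and $\lim_Nv\to\infty$ as $\mu\to0$. Choose $d$ so that (1.3) admits arcs of length $M^2\mu$, and hence arcs of length $s$.

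Let $I_x$ be the arc of length $s$ centered at $x$. Let $\chi_x$ be a rescaled copy of a fixed smooth cutoff, with values in $[0,1]$, equal to 1 on $I_x$ and supported in the concentric arc of length $2s$. Consider the event
$$\|f\|_{I_x}\ge M/10,\quad\|\chi_xf\|\le10M,\quad\|Bf\|_{I_x}\le1,\quad|\chi_xf|_\alpha\le N^{1/4}.\tag{A.9}$$
It has probability at least $2/3$ for small $\mu$ and large $N$. Indeed, $\sqrt s f(x)/M$ is standard normal, while
$$E\|f-f(x)\|^2_{I_x}\le s^2M^2,\qquad E\|\chi_xf\|^2\le2M^2,\qquad E\|Bf\|^2_{I_x}\le s,$$
and $E|\chi_xf|_\alpha^2$ is bounded for fixed $\mu$.

Next, $\|Bf\|^2/N$ converges in probability to a constant in $[q-\mu,q)$. Multiply the prior density by $\min\{1,(\sqrt{qN}-N^{1/4}-\|Bf\|)_+\}^2$ and normalize. This changes the law by $o(1)$ in total variation. Before the cutoff $\zeta=-\mu f$, so the new prior satisfies
$$E\|Bf\|^2\ge(q-\mu)N-o(N),\qquad E\|\zeta\|^2\le2\mu N+o(N).$$

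Under the new prior, (A.9) has probability at least $1/2$. On this event $f^\circ=(1-\chi_x)f$ belongs to $\mathcal S$ and vanishes on $I_x$. Since $\|Ay\|_\infty\le\|y\|$, for small $\mu$ we have
$$\|Af^\circ\|_{I_x}\ge M/10-1-10M\sqrt s\ge2\sqrt K+2.$$
Also $P(\|A\xi\|_{I_x}>1)\le s\le1/4$. Apply Lemma A.2 and integrate over $x$ to get $E\|g\|^2\ge Ne^{-100M^2}/8$. Now (A.1) gives
$$nR_n(\hat f)\ge\big(p+e^{-100M^2}/16-5\mu-o(1)\big)N.$$
A sufficiently small $\mu$ completes the proof.

From here on, $a(0)=1$ and $b(0)=0$ again.

PROOF OF PROPOSITION 4.1. Define $S_0(I)$ as $S(I)$ with $dW$ in place of $dX$. Call an arc *irregular* if $S_0(I)\ge\|\tilde f\|_I^2/16$.

Partition the circle into consecutive cells whose masses under the measure $(1+(Af)^2)dx$ lie in $[1,2]$. These cells are nonrandom and have length at most 2. An arc has *type* $(i,j)$ if it starts in cell $i$ and meets $j$ successive cells. One cell may be met twice, which affects only constants. Let $\Xi_{i,j}$ be the supremum of $S_0(I)$ over irregular arcs of this type, or zero if there are none. We first show that, for small $\kappa_0$,
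$$P(\Xi_{i,j}>s)\le Ce^{-c(j+s)},\qquad s\ge0.\tag{A.10}$$

Split the integral in $S_0$ according to $\tilde f=Af+A\xi+g$, and take suprema over all subarcs of the $j$ cells.

(i) The integral of $Af$ is a time-changed Brownian motion with total variance at most $2j$. Its supremum exceeds $s$ with probability at most $Ce^{-cs^2/j}$.

(ii) The variable $\int_{I'}A\xi\,dW-\bar p|I'|$ is a centered Gaussian quadratic form. Its operator norm is at most 1, and its squared Hilbert–Schmidt norm is at most $|I'|$. By Bernstein's inequality for such forms, its tail is bounded both by $2e^{-c\min(s^2/|I'|,s)}$ and by $Ce^{-cs/\sqrt{|I'|}}$. The second bound and dyadic chaining give an exponential tail for the supremum within one cell. Apply the first bound between cell endpoints and take a union bound. The full supremum exceeds $s$ with probability at most $Cj^2e^{-c\min(s^2/j,s)}$.

(iii) Integration by parts bounds the integral of $g$ by $2\kappa_0$ times the sum of the oscillations of $W$ over the cells. These oscillations are independent and uniformly sub-Gaussian. So the supremum exceeds $C\kappa_0j+s$ with probability at most $Ce^{-cs^2/j}$.

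Put $\sigma^2=(p-q)/2$, so that $\sigma^2\le N^{-1}\operatorname{tr}A^2\le1$. For small $\kappa_0$, the bounds (i)–(iii) imply
$$P\Big(\sup_{I\text{ of type }(i,j)}S_0(I)>\sigma^2j/65+s\Big)\le Ce^{-c(j+s)}.\tag{A.11}$$
For $j>2$, let $I^-$ be the union of the $j-2$ interior cells. The norm $\|AX\|_{I^-}$ is 1-Lipschitz in the noise and has second moment at least $\sigma^2(j-2)$. Moreover, $\|g\|_{I^-}\le\kappa_0\sqrt{2j}$. For small $\kappa_0$, Gaussian concentration gives
$$P(\|\tilde f\|_{I^-}^2<\sigma^2j/4)\le Ce^{-cj}.$$
Together with (A.11), this shows that an irregular arc of type $(i,j)$ exists with probability at most $Ce^{-cj}$. This proves (A.10) for $s\le j$, and (A.11) proves it for $s>j$.

Suppose that $f=0$ on $I$ and $|I|>m$. Then $S(I)=S_0(I)$. Therefore $I$ is silent, or irregular, or satisfies $\|\tilde f\|_I^2\le K$. In every case $\|\hat f\|_I^2\le K+16\,\Xi_{i,j}$, where $(i,j)$ is the type of $I$. Since $j\ge|I|/2$, (A.10) yields (4.1).

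Now consider a connected component $Z'$ of $Z$. Any compact subarc of $Z'$, or the whole circle if $Z'$ is the circle, has a finite cover by silent arcs in which no point is covered more than twice. Divide it into consecutive pieces, one inside each covering arc. Summing over the pieces and passing to the limit gives
$$\Big|\int_{Z'}\tilde f\,dX-\bar p|Z'|\Big|\le\|\tilde f\|_{Z'}^2/8.$$
Hence erasing $Z'$ changes the loss by
$$2\int_{Z'}\tilde ff-\|\tilde f\|_{Z'}^2\le2S_0(Z')-\tfrac34\|\tilde f\|_{Z'}^2.$$
This can be positive only if $Z'$ is irregular, and then $S_0(Z')>K/16$. At most $1+1/\delta$ components start in one cell. By (A.10), the expected increase in loss is at most
$$Ce^{-cK}\sum e^{-cj},\tag{A.12}$$
where the sum runs over the types of arcs longer than $m$.

For each such type, the set of $x$ for which its cells cover $[x,x+\delta]$ has measure at least $\delta$. For given $x$ and $j$, at most $j$ types cover this arc. Covering also forces $2j\ge\max(m,\|Af\|^2_{[x,x+\delta]})$. Interchanging summation and integration bounds the sum in (A.12) by
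$$Ce^{-cm}\int_0^N\exp\{-c\|Af\|^2_{[x,x+\delta]}\}\,dx.$$
This proves (4.2).

PROOF OF PROPOSITION 4.2. Put $T=\ln N$, and for $0\le t\le T$ put $\ell=(1+t)^{1/\alpha}$. Let $\hat\phi$ be the Fourier transform of $\phi$. For $v\in\mathbb R^5$,
$$v^\top\Lambda_tv=|v|^2+\frac2N\int_0^t\sum_\omega\Big|\sum_{k=0}^4v_k(i\omega)^k\Big|^2|\hat\phi(\omega)|^2a(\omega)^2e^{-2sb(\omega)}ds.$$
For large $\ell$ keep only the frequencies $|\omega|\le1/\ell$, where the last three factors are bounded below. Since $N/\ell\to\infty$ uniformly in $t$, equivalence of norms on polynomials of degree at most four gives
$$\Lambda_t\ge c\operatorname{diag}(\ell^{\alpha-1-2k})_{k=0}^4.\tag{A.13}$$
For bounded $\ell$ the same inequality follows from $\Lambda_t\ge\mathrm{Id}$. Consequently,
$$(\det\Lambda_t)^{-1/2}\le C\ell^{-5(\alpha-5)/2}=C\ell^{-1}(1+t)^{-1-3\beta}.\tag{A.14}$$

On $\mathcal T$ consider the operator $\mathcal L=\Delta-\langle By,\nabla\rangle$, and write $\Gamma_t=\int_0^NG_{t,x}dx$. We have $\partial_t\Lambda_t=2J_{t,x}J_{t,x}^*$ and $\partial_tJ_{t,x}=-J_{t,x}B$. The heat equation for a Gaussian density therefore gives $\partial_tG_{t,x}=\mathcal LG_{t,x}$. Integrating by parts in (4.3), we obtain
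$$\mathcal Lu=\kappa\Big[(1+T)^\beta\Gamma_T-\Gamma_0-\beta\int_0^T(1+t)^{\beta-1}\Gamma_t\,dt\Big].\tag{A.15}$$
By (A.14), the first term is $o(N)$ uniformly in $y$.

To bound the gradient, set $v(x)=G_{t,x}(y)\Lambda_t^{-1}J_{t,x}y$. Then
$$\nabla\Gamma_t=-\int_0^NJ_{t,x}^*v(x)\,dx=-\sum_{k=0}^4M_{t,k}v_k,$$
where $M_{t,k}$ has multiplier $\overline{(i\omega)^k\hat\phi(\omega)}\,a(\omega)e^{-tb(\omega)}$. This multiplier is bounded by $C\ell^{-k}$. Since $se^{-s/2}\le1$ for $s\ge0$,
$$v(x)^\top\Lambda_tv(x)\le(\det\Lambda_t)^{-1/2}G_{t,x}\le(\det\Lambda_t)^{-1}.\tag{A.16}$$
Combining (A.13), (A.14) and (A.16) yields
$$\|\nabla\Gamma_t\|^2\le C\sum_{k=0}^4\ell^{-2k}\|v_k\|^2\le C\ell^{1-\alpha}(\det\Lambda_t)^{-1/2}\Gamma_t\le C(1+t)^{-2-3\beta}\Gamma_t.$$
By the Cauchy–Schwarz inequality,
$$\|\nabla u\|^2\le C\kappa^2\int_0^\infty(1+t)^{-1-2\beta}dt\int_0^T(1+t)^{\beta-1}\Gamma_t\,dt.$$
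The first integral is finite because $\alpha>9$. So for small $\kappa$ the last term in (A.15) absorbs the squared gradient, and uniformly in $y$
$$2\mathcal Lu+\|\nabla u\|^2\le-2\kappa\Gamma_0+o(N).\tag{A.17}$$

The function $u$ has bounded first and second derivatives. On $\mathcal T$ we have $AX-f=\xi-BX$. Stein's identity thus gives
$$E_f\|AX+g-f\|^2-E_f\|AX-f\|^2=E_f\{2\mathcal Lu+\|\nabla u\|^2\}.$$
By Jensen's inequality and the choice of $\phi$,
$$E_fG_{0,x}\ge c\exp\{-c_1\|Af\|^2_{[x,x+\delta]}\}.$$
Together with (A.17), these two relations prove (4.4).

It remains to bound $g$ uniformly. The multiplier of $M_{t,k}$ is supported in $[-1,1]$ and has Lipschitz constant at most $C\ell$. By the Cauchy–Schwarz inequality and Plancherel's identity, its kernel on the line has $L_1$ norm at most $C\ell$. Periodization does not increase this norm. Also (A.16) implies $|v(x)|\le(\det\Lambda_t)^{-1/2}$. Hence (A.14) gives $\|\nabla\Gamma_t\|_\infty\le C(1+t)^{-1-3\beta}$, and so $\|g\|_\infty\le C\kappa$. Finally, Bernstein's inequality for trigonometric polynomials gives $\|g'\|_\infty\le\|g\|_\infty$. Proposition 4.2 is proved.

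PROOF OF THEOREMS 2.3 AND 2.4. Put $m=\frac12d(Q/q)^{1/(2\alpha+1)}$, so that all arcs in (1.3) are longer than $m$.

For Theorem 2.3 take $\delta=m/2$ and use the pilot from Proposition 4.2. Choose a constant $K$ with $C_1e^{-c_1K}\le c_2$. Then (3.2), (4.2) and (4.4) give $nR_n(\hat f)\le pN+o(N)$, while (4.1) gives $K_n(\hat f,d)\le K+C_1$.

For Theorem 2.4 take $\delta=\frac14d_0(Q/q)^{1/(2\alpha+1)}$ and $g=0$. Apply Proposition 4.1 together with (3.2) and $\Phi(f)\le N$.

PROOF OF COROLLARY 2.1. The risk $K_n(\hat f,d)$ is nonincreasing in $d$. Necessity follows by applying Theorem 2.1 or Theorem 2.2 along a subsequence. For sufficiency when $\alpha\le9$, use Theorem 2.4 with $K=0$ and $d=d_n$. When $\alpha>9$, use Theorem 2.3 with any positive $d<\liminf d_n$.
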